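# LOWER BOUNDS AND AN APPROXIMATION SCHEME FOR SINGLE MACHINE SCHEDULING WITH KERNEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang model controllable processing times by the choice of one job from each of $n$ pairs, called kernels. They obtain the ratio $1+0.065/(k-1)$, where $k$ is a parameter of the instance. Their proof remains valid when the two jobs of a kernel have different weights. This paper studies, for that wider problem, the cost of lowering $0.065$ to $\varepsilon$. It is NP-hard to reach $\varepsilon=0.002$. The difficulty is governed by an explicit parameter $\Lambda$, the reach of the instance. Every $\varepsilon$ can be attained in time $2^{O((1+\Lambda)\varepsilon^{-2}\ln^2(1/\varepsilon))}$ times a polynomial. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\ln^3(1/\varepsilon))$. The lower bounds use unequal weights. For equal weights $\Lambda\le 1$, and there is an efficient approximation scheme.

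**Keywords** Scheduling with controllable times, Kernel constraints, Hardness of approximation, Approximation scheme

**2020 MR Subject Classification** 90B35, 68Q17, 68W25

## § 1. Introduction

We consider the following problem, denoted by SKC (scheduling with kernel constraints). A set $V=\{1,\dots,2n\}$ of jobs is divided into kernels $K_j=\{j,n+j\}$. Job $a$ has a positive integer weight $v_a$, a nonnegative integer processing time $T_a$ and a nonnegative integer cost $d_a$. A *selection* is a set $S$ that contains exactly one job of every kernel. We seek a selection and an order of its jobs on one machine that minimize $\sum_{a\in S}(v_aC_a+d_a)$, where $C_a$ is the completion time. The optimum is denoted by $Z^*$ and the binary length of the input by $N$.

By the all-or-none property of Vickson [1], the problem $1/cpt/\sum w_jC_j+c_jt_j$ with controllable processing times is a special case, in which $v_j=v_{n+j}$. It is NP-hard (see [2]). Following the methods of Skutella [3], Zhang, Tang and Chen [4] obtained the ratio $3/2$ for it, and Xu [5] obtained $1.27$. Janiak et al. [6] gave a fully polynomial scheme for jobs that can be compressed to zero. Recently Chen, van der Gaast and Zhang [7] proved strong NP-hardness for a related model with many modes per job.

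Chen and Zhang [8] reduce the problem to maximum vertex cover with kernel constraints (MKVC), and then to MAX 2-SAT. Let $W^*$ be the optimum of the MKVC instance and let $k=(Z^*+W^*)/W^*$. Their Theorem 3.1 gives the expected ratio $1+0.065/(k-1)$, that is, an expected cost of at most $Z^*+0.065W^*$. We say that an algorithm has *error constant* $\varepsilon$ if its cost is always at most
$$Z^*+\varepsilon W^*.$$
This is the same as the ratio $1-\varepsilon$ for the MKVC instance. The MAX 2-SAT algorithm of [9], analyzed in [10], lowers $0.065$ to $0.06$.

The proof in [8] never uses the equalities $v_j=v_{n+j}$, so it applies to all of SKC. Unequal weights arise, for example, when a faster way of making a product ties up more capital. We ask how far the error constant can be lowered in this generality.

We first show that $0.002$ is NP-hard to attain, and that under the Unique Games Conjecture so is $0.005$. We then identify the parameter responsible for the hardness, the reach $\Lambda$. Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent of the running time needed for error constant $\varepsilon$ is $(1+\Lambda)/\varepsilon^2$, up to factors logarithmic in $1/\varepsilon$. Under the same hypothesis, for the classes of instances defined in Section 2, approximation schemes cease to exist when the reach passes the order $\ln N$. None of the lower bounds is claimed for equal weights.

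The closest earlier hardness result is the APX-hardness of $R//\sum w_jC_j$, due to Hoogeveen, Schuurman and Woeginger [11]. Our first reduction imitates unrelated machines on a single machine, with variable jobs and clause jobs in the manner of [3]. Our algorithm is a dynamic program over loads, as in Sahni [12]. It stores the loads in unbiased random counters, an idea familiar from approximate counting [13] and from Markov chain approximations in control theory [14].

Section 2 defines the reach. Section 3 proves the lower bounds, and Section 4 gives the algorithm that nearly meets them.

## § 2. Reformulation of the Problem

For $a,b\in V$, including $a=b$, let $w_{ab}=\min\{v_aT_b,v_bT_a\}$. For sets of jobs $X,Y$ put $\langle X,Y\rangle=\sum_{a\in X,\,b\in Y}w_{ab}$. By Smith's rule [15], the least cost of processing $X$ is
$$Z(X)=\frac12\langle X,X\rangle+\sum_{a\in X}\Big(\frac12w_{aa}+d_a\Big).\tag{2.1}$$
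Let $M=Z(V)$. The MKVC value of $V\setminus S$ in [8] is $M-Z(S)$, so $W^*=M-Z^*$. The complement of a selection is a selection, and $Z(S)+Z(V\setminus S)\le M$. Hence
$$Z^*\le M/2\le W^*\le M.\tag{2.2}$$
In particular, ratio $1+\varepsilon$ implies error constant $\varepsilon$.

The matrix $(w_{ab})$ is the Gram matrix of the functions $v_a\mathbf 1_{[0,T_a/v_a]}$. Therefore, for disjoint $X$ and $Y$,
$$\langle X,Y\rangle\le2\sqrt{Z(X)Z(Y)},\qquad \sqrt{Z(X\cup Y)}\le\sqrt{Z(X)}+\sqrt{Z(Y)}.\tag{2.3}$$

A job with $T_a=0$ is called *null*, and all its $w_{ab}$ vanish. Any other job has a *size* $m_a=\sqrt{v_aT_a}$ and a *position* $\sigma_a=\ln(T_a/v_a)$. For two such jobs,
$$w_{ab}=m_am_b\,e^{-|\sigma_a-\sigma_b|/2}.\tag{2.4}$$
For a kernel $K_j=\{a,b\}$ without null jobs, put
$$\Delta_j=|\sigma_a-\sigma_b|,\qquad \theta_j=\min\{m_a^2/m_b^2,\ m_b^2/m_a^2\}.$$
For the other kernels put $\Delta_j=\theta_j=0$. The *reach* of the instance is
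$$\Lambda=\int_0^\infty\theta(x)\,dx,\qquad \theta(x)=\max\{\theta_j:\Delta_j>x\},$$
where $\max\emptyset=0$. Thus $\Lambda$ is the area of the union of the rectangles $[0,\Delta_j]\times[0,\theta_j]$.

Suppose that in each kernel either the weights or the processing times differ by a factor of at most $R$. Since $m_a^2=v_a^2e^{\sigma_a}=T_a^2e^{-\sigma_a}$, we have $\theta_j\le\min\{1,R^2e^{-\Delta_j}\}$, and so
$$\Lambda\le1+2\ln R.\tag{2.5}$$

A *profile* is a nonincreasing function $\varphi:[0,\infty)\to(0,1]$. We require that, for integers $x\ge1$, a rational number in $[\varphi(x)/2,\varphi(x)]$ can be computed in time polynomial in $x$. Let $\mathrm{SKC}(\varphi)$ be the class of instances with $\theta_j\le\varphi(\Delta_j)$ for all $j$. As $\Delta_j\le N$, these instances satisfy
$$\Lambda\le F(N),\qquad\text{where } F(x)=\int_0^x\varphi(s)\,ds.\tag{2.6}$$

Our hard instances are built as follows. Fix an integer $\Gamma\ge2$. A *job of size $m$ at station $s$*, where $m>0$ is rational and $s$ is a positive integer, has weight $m\Gamma^{-s}$ and processing time $m\Gamma^{s}$. Its position is $2s\ln\Gamma$. To obtain integer data, multiply all weights and times by a common denominator of the data, and all costs by its square. This scales $Z$ and changes no $\theta_j$ or $\Delta_j$, so we ignore it.

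Let $y_s$ be the total size of the jobs of $X$ at station $s$, and let
$$Z^\circ(X)=\frac12\sum_sy_s^2+\sum_{a\in X}\Big(\frac12m_a^2+d_a\Big),$$
with $m_a=0$ for null jobs. This is the cost when every station is a separate machine.

**Lemma 2.1.** *If every job is null or lies at a station, then for every $X\subset V$,*
$$Z^\circ(X)\le Z(X)\le\Big(1+\frac2{\Gamma-1}\Big)Z^\circ(X).$$

**Proof.** By (2.1), (2.4) and the Cauchy–Schwarz inequality,
$$0\le Z(X)-Z^\circ(X)=\sum_{i\ge1}\Gamma^{-i}\sum_sy_sy_{s+i}\le\frac1{\Gamma-1}\sum_sy_s^2\le\frac{2Z^\circ(X)}{\Gamma-1}.\qquad\square$$

## § 3. Lower Bounds

Consider a system of equations $x_i\oplus x_j=c$ over $\{0,1\}$, with $i\ne j$ and with repetitions allowed. Let $u$ be the least fraction of equations violated by an assignment. For every small $\xi>0$, it is NP-hard to distinguish $u\le u_0+\xi$ from $u\ge u_1-\xi$ in the following cases:

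- $(u_0,u_1)=(1/4,\,5/16)$, by Håstad [16] (see also [17]);
- $(u_0,u_1)=((2-\sqrt3)/4,\,1/6)$, assuming the Unique Games Conjecture. This is the MAX-CUT theorem of [18, 19] with correlation $-\sqrt3/2$. A proof of the conjecture has been announced in [20].

**Theorem 3.1.** *For SKC it is NP-hard to attain error constant $0.002$, or ratio $1.003$. Assuming the Unique Games Conjecture, the same holds for $0.005$ and $1.009$. These statements remain true when all $d_a=0$ and $v_jT_j=v_{n+j}T_{n+j}>0$ for all $j$.*

**Proof.** We first make the system regular. Replace each variable $x_i$, occurring $g_i$ times, by $g_i$ copies. Replace each equation on $x_i,x_j$ by the $g_ig_j$ corresponding equations between copies, each of weight $1/(g_ig_j)$. The value $u$, now measured by weight, is unchanged: an assignment to the copies yields an equally good random assignment to the original variables if one copy of each is picked independently. There are now $\nu$ variables, each in equations of total weight $1$, and the total weight is $\nu/2$.

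Fix a rational $t\in(0,1]$ and a large integer $P$. We use $2\nu$ stations, labelled $(i,z)$ with $z\in\{0,1\}$, and the following kernels. All costs are zero.

- Variable $i$ has a kernel with a job of size $1$ at $(i,0)$ and a job of size $1$ at $(i,1)$.
- An equation $x_i\oplus x_j=c$ of weight $\omega$ has, for each $z\in\{0,1\}$, a bundle of $2P$ kernels. Each consists of two *small* jobs of size $t\omega/(2P)$, one at $(i,z)$ and one at $(j,z\oplus c\oplus1)$.

The squares of all small sizes sum to at most $\nu/P$. Apart from these squares, a station with small jobs of total size $y$ contributes $1+y+y^2/2$ to $Z^\circ$ if it holds a unit job, and $y^2/2$ otherwise. The small jobs available at a station have total size $t$. Hence
$$Z^\circ(V)=\nu\,(2+2t+t^2+O(1/P)).$$

Take any selection. Put $x_i=z$ if the unit job at $(i,z)$ is selected, and call that station *occupied*. The selected small jobs have total size $t\nu$. Let $\beta t\nu$ of this lie at occupied stations. A violated equation has a bundle whose two stations are both occupied, so $\beta\ge u/2$. Convexity, applied to the $\nu$ occupied and the $\nu$ unoccupied stations, gives
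$$Z(S)/\nu\ge f(\beta):=1+t\beta+t^2\big(\tfrac12-\beta+\beta^2\big).$$
Since $t\le1$, the function $f$ is nondecreasing on $[0,1]$. Thus $Z^*/\nu\ge f(u/2)$.

Conversely, select the unit jobs according to an optimal assignment. For a satisfied equation, each bundle has exactly one unoccupied station, and we send the bundle there. One bundle goes to each of the two variables. For a violated equation, split each bundle equally between its stations.

Then variable $i$ receives small jobs of total size $t$. Of this, $\beta_it$ lies at its occupied station, where $0\le\beta_i\le1/2$ and the $\beta_i$ have mean $u/2$. Since $\beta_i^2\le\beta_i/2$,
$$Z^\circ(S)/\nu\le g(u/2)+O(1/P),\qquad g(\beta):=1+t\beta+\tfrac12t^2(1-\beta).$$
The function $g$ is increasing.

Put $z_0=g(u_0/2)$ and $z_1=f(u_1/2)$. Take $P$ and $\Gamma$ large and $\xi$ small, and apply Lemma 2.1. Since $Z^*+\varepsilon W^*=(1-\varepsilon)Z^*+\varepsilon M$, the two cases are distinguished by any ratio below $z_1/z_0$, and by any error constant below
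$$\frac{z_1-z_0}{2+2t+t^2-z_0}.$$
For the first pair $(u_0,u_1)$ take $t=1/5$. Then $z_0=1.0425$ and $z_1>1.0459$, so the two bounds exceed $1.003$ and $0.002$. For the second pair take $t=1/3$. Then $z_0<1.0649$ and $z_1>1.0748$, so they exceed $1.009$ and $0.005$. $\square$

These instances have large reach, because jobs of equal size lie far apart. To obtain hardness at small reach, we pass the influence of one choice on another through relay stations, each of which carries only a little of it.

We use Gap-ETH [21, 22] in its sparse form. It asserts that there are constants $\delta,\gamma_0>0$ such that no $O(2^{\delta m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma_0m$ clauses.

The linear-size reductions of [23] give an integer $D\ge1$ and a rational $\gamma\in(0,1]$ for which the following problem is hard. The input is a graph $G$ with $\nu$ vertices, edge set $E\neq\emptyset$ and degrees at most $D$, together with an integer $\kappa$. One must distinguish
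$$\operatorname{vc}(G)\le\kappa\qquad\text{from}\qquad\operatorname{vc}(G)\ge\kappa+\gamma\nu,\tag{3.1}$$
where $\operatorname{vc}$ is the vertex cover number. This is NP-hard by the PCP theorem [24]. Under Gap-ETH there is a $\delta_1>0$ such that it cannot be done in time $O(2^{\delta_1\nu})$.

Let $\varepsilon_0=\gamma^2/(160D^3)$. For rational $\varepsilon\in(0,\varepsilon_0]$ put
$$\tau=\frac{40D\varepsilon}{\gamma}\le\frac{\gamma}{4D^2},\qquad \Gamma=1+\Big\lceil\frac{72D}{\gamma\tau}\Big\rceil.$$
Stations $1,\dots,\nu$ represent the vertices, and stations $\nu+1,\dots,L$ are *relays*. Suppose that the relays carry rational numbers $\mu_r\in(0,1]$ and are partitioned into groups $R_e$, $e\in E$, with
$$\sum_{r\in R_e}\mu_r^2=1.\tag{3.2}$$
We form the following kernels.

- For each vertex $i$: a job of size $1$ and cost $0$ at station $i$, and a null job of cost $1+\tau$.
- For each edge $e$, each $r\in R_e$ and each end $i$ of $e$: a job of size $\mu_r$ and cost $0$ at station $r$, and a *small* job of size $\tau\mu_r^2$ and cost $\frac32\mu_r^2$ at station $i$.

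Kernels of the first kind have $\theta_j=0$. Those of the second kind satisfy
$$\theta_j=\tau^2\mu_r^2,\qquad\Delta_j\le2r\ln\Gamma.\tag{3.3}$$

**Lemma 3.1.** *From a selection of cost at most $Z^*+\varepsilon W^*$ in this instance, one can decide (3.1).*

**Proof.** In $Z^\circ(V)$, each vertex station contributes at most $(1+D\tau)^2\le4$ apart from costs. Each null job contributes at most $2$. Each relay, together with the costs of its two small jobs, contributes $6\mu_r^2$. So $Z^\circ(V)\le6\nu+6|E|\le9D\nu$. Lemma 2.1 gives
$$0\le Z(X)-Z^\circ(X)\le\gamma\tau\nu/4\quad(X\subset V),\qquad \varepsilon M\le10D\nu\varepsilon=\gamma\tau\nu/4.\tag{3.4}$$

Given a selection, let $U$ be the set of vertices whose null job is selected. We divide $Z^\circ(S)$ into three parts.

First, the jobs selected from the vertex kernels contribute $\nu+\tau|U|$ by themselves.

Second, the quadratic terms that involve only small jobs total between $0$ and $(D\tau)^2\nu\le\gamma\tau\nu/4$.

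Third, each remaining term belongs to one relay $r$, and there are three cases.

- If both jobs at $r$ are selected, the relay contributes $3\mu_r^2$.
- If neither is selected, it contributes at least $3\mu_r^2$.
- If exactly one is selected, and the selected small job lies at $i$, it contributes $\frac52\mu_r^2$ when $i\in U$ and $(\frac52+\tau)\mu_r^2$ when $i\notin U$.

As $\tau\le1/2$, the group $R_e$ contributes at least $5/2$, and at least $5/2+\tau$ if $U$ does not cover $e$. If $U$ covers $e$, the value $5/2$ can be attained. Moreover, $|U|$ plus the number of uncovered edges is at least $\operatorname{vc}(G)$. With $C_0=\nu+\frac52|E|$, we obtain from (3.4)
$$C_0+\tau\operatorname{vc}(G)\le Z^*\le C_0+\tau\operatorname{vc}(G)+\gamma\tau\nu/2.$$
The given selection therefore costs at most $C_0+\tau\kappa+\frac34\gamma\tau\nu$ in the first case of (3.1), and at least $C_0+\tau\kappa+\gamma\tau\nu$ in the second. $\square$

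**Theorem 3.2.** *Assume Gap-ETH. There is a constant $c>0$ with the following properties.*

(i) *For no fixed rational $\varepsilon\in(0,\varepsilon_0]$ can error constant $\varepsilon$ be attained for SKC in time $2^{c\Lambda/(\varepsilon^2\ln(1/\varepsilon))}N^{O(1)}$.*

(ii) *No algorithm, given $\varepsilon\le\varepsilon_0$ and an instance with $\Lambda\le1$, attains error constant $\varepsilon$ in time $2^{c/(\varepsilon^2\ln(1/\varepsilon))}N^{O(1)}$.*

**Proof.** Use one relay per edge, with $\mu_r=1$. Then $L=O(\nu)$, and $N$ is polynomial in $\nu$ and the length of $\varepsilon$. By (3.3),
$$\Lambda\le2\tau^2L\ln\Gamma\le C\nu\varepsilon^2\ln(1/\varepsilon)$$
for a constant $C$. By Lemma 3.1, an algorithm as in (i) decides (3.1) in time $2^{cC\nu}\nu^{O(1)}$. This is impossible when $cC<\delta_1$.

For (ii) take $\varepsilon=1/q$, where $q\ge1/\varepsilon_0$ is the least integer with $q^2/\ln q\ge C\nu$. Then $\Lambda\le1$ and $q^2/\ln q=O(\nu)$. The same contradiction follows for small $c$. $\square$

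Other choices of the $\mu_r$ give lower bounds for individual profiles. As usual, a PTAS attains ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. An EPTAS does so in time $f(\varepsilon)N^{O(1)}$, with an exponent independent of $\varepsilon$.

**Theorem 3.3.** *Let $\varphi$ be a profile, with $F$ as in (2.6).*

(i) *If $F(x)\ge x^{a}$ for some $a>0$ and all large $x$, then it is NP-hard to attain error constant $\varepsilon_0$ for $\mathrm{SKC}(\varphi)$.*

(ii) *If $F(x)/\ln x\to\infty$, then under Gap-ETH error constant $\varepsilon_0$ cannot be attained for $\mathrm{SKC}(\varphi)$ in polynomial time.*

(iii) *If $\liminf F(x)/\ln x>0$, then under Gap-ETH the problem $\mathrm{SKC}(\varphi)$ has no EPTAS.*

**Proof.** Fix a rational $\varepsilon\le\varepsilon_0$ and let $h=\lceil2\ln\Gamma\rceil$. Compute rationals $\psi_r\in[\varphi(hr)/2,\varphi(hr)]$ for $r>\nu$. By taking running minima we may assume that they are nonincreasing. Let $\mu_r$ be the largest of $1,\frac12,\frac14,\dots$ with $\tau^2\mu_r^2\le\psi_r$. Then
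$$\mu_r^2\ge\tfrac18\min\{1,\varphi(hr)/\tau^2\}\ge\tfrac18\varphi(hr).\tag{3.5}$$

In all three cases $F$ is unbounded, so $\sum\mu_r^2$ diverges. Its terms are nonincreasing powers of $1/4$, so each partial sum is a multiple of the next term. The partial sums therefore pass through every positive integer. Stop at the index $L$ where the sum is $|E|$, and cut the relays into consecutive groups satisfying (3.2).

By (3.3), $\theta_j\le\varphi(hr)\le\varphi(\Delta_j)$. Thus the instance belongs to $\mathrm{SKC}(\varphi)$. It is built in time $O(L^{C_1})$, where the exponent $C_1$ does not depend on $\varepsilon$. Since $\varphi$ is nonincreasing,
$$F(L)\le F(h\nu+h)+h\sum_{r=\nu+1}^L\varphi(hr).\tag{3.6}$$

For (i) and (ii) take $\varepsilon=\varepsilon_0$. Then (3.5) and (3.6) give $F(L)\le h(\nu+1+8|E|)=O(\nu)$. In case (i) this implies $L=\nu^{O(1)}$, and in case (ii) it implies $L=2^{o(\nu)}$. Both assertions follow from Lemma 3.1.

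For (iii) we may assume $\varphi(x)\to0$, since otherwise (ii) applies. For fixed $\varepsilon$ and large $\nu$ we then have $\varphi(hr)\le\tau^2$ for all $r>\nu$, and also $F(h\nu+h)=o(\nu)$. Now (3.5) and (3.6) give $F(L)\le8h\tau^2|E|+o(\nu)$. Hence
$$\ln L\le C_2\,\nu\varepsilon^2\ln(1/\varepsilon)+o(\nu),$$
where $C_2$ is independent of $\varepsilon$. An EPTAS, run with a small enough fixed $\varepsilon$, would decide (3.1) in time $O(2^{\delta_1\nu})$. $\square$

## § 4. Approximation Algorithm

We now show that Theorem 3.2 is nearly sharp. The algorithm sweeps through the positions from left to right. Small reach means that few loads have to be remembered at any moment, and random rounding keeps each of them short.

**Theorem 4.1.** *For $0<\varepsilon\le1/2$, error constant $\varepsilon$ can be attained for SKC deterministically in time*
$$2^{O((1+\Lambda)\varepsilon^{-2}\ln^2(1/\varepsilon))}N^{O(1)}.$$

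**Proof.** By (2.2) and a rescaling of $\varepsilon$, it suffices to find a selection of cost $Z^*+O(\varepsilon M)$. Kernels with two null jobs are settled by taking the cheaper job.

Replace the sizes by rationals within relative error $\varepsilon$, and the positions by rationals within absolute error $\varepsilon$. Define $Z$ from these by (2.1) and (2.4). Every cost changes by $O(\varepsilon M)$, and the reach becomes $O(1+\Lambda)$. We keep the old notation for the new data.

*Step 1. A quadratic form in interval loads.* The intervals $[p,p+1)$, $p\in\mathbb Z$, are called *cells*. Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $B=2J$. For $0\le\ell\le J$, the dyadic intervals of length $2^{-\ell}$ form *level* $\ell$.

For such an interval $I$, let $A_I$ be the total size of the jobs of $V$ with position in $I$. Let $x_I(S)$ be the corresponding total for $S$. We ignore intervals with $A_I=0$. Write $A_p$ for the total of cell $p$, and $A=(A_p)$. By (2.4),
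$$\|A\|^2\le e^{1/2}\langle V,V\rangle\le4M.$$

For intervals $I,I'$ of the same level, with left ends $s,s'$, put $\rho(I,I')=e^{-|s-s'|/2}$. Let $c(I,I')$ be $\rho(I,I')$ minus the value of $\rho$ at the two parent intervals. At level $0$ put $c=\rho$. If $I,I'$ have level $\ell$ and lie in cells $p,q$, the mean value theorem gives
$$|c(I,I')|=O\big(2^{-\ell}e^{-|p-q|/2}\big).\tag{4.1}$$
Replace $c(I,I')$ by a rational within $\varepsilon2^{-\ell}e^{-|p-q|/2}$ of it. Define
$$\Phi(y)=\frac12\sum c(I,I')\,y_Iy_{I'},$$
where the sum runs over ordered pairs of the same level whose cells satisfy $|p-q|\le B$.

Consider jobs $a,b$ in cells $p,q$ with $|p-q|\le B$. Their coefficients telescope over the levels to $e^{-|\sigma_a-\sigma_b|/2}$, with error $O(\varepsilon e^{-|p-q|/2})$. For the more distant pairs we use $e^{-B/2}\le\varepsilon$. Since $\sum_pA_pA_{p+i}\le\|A\|^2$ for every $i$, we get
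$$\big|\Phi(x(S))-\tfrac12\langle S,S\rangle\big|=O(\varepsilon\|A\|^2).\tag{4.2}$$

Next let $0\le x_I,y_I\le A_I$. Let $e^\ell_p$ be the sum of $|x_I-y_I|$ over the intervals of level $\ell$ in cell $p$. We have
$$|x_Ix_{I'}-y_Iy_{I'}|\le|x_I-y_I|A_{I'}+A_I|x_{I'}-y_{I'}|.$$
Together with (4.1) and the Cauchy–Schwarz inequality, this gives
$$|\Phi(x)-\Phi(y)|=O\Big(\|A\|\sum_{\ell=0}^J2^{-\ell}\|e^\ell\|\Big).\tag{4.3}$$

*Step 2. Suppressing distant jobs.* In each kernel call a job of larger size *heavy* and the other *light*, where a null job has size zero. Let $h_j$ and $p_j$ be the size and the cell of the heavy job of $K_j$. If the light job is not null, let $q_j$ be its cell. Give the kernel the *mass*
$$\pi_j=\theta_jh_j/A_{p_j}.$$
The size of its light job is then $\sqrt{\theta_j}\,h_j=\sqrt{\pi_j\cdot h_jA_{p_j}}$.

If $p_j\le p<q_j$, then $\Delta_j>p-p_j$. Also, the numbers $h_j/A_{p_j}$ with a given $p_j$ sum to at most $1$. This proves the first of the following bounds, and the second is symmetric:
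$$\sum_{j:\,p_j\le p<q_j}\pi_j\le\sum_{i\ge0}\theta(i)\le1+\Lambda,\qquad\sum_{j:\,q_j<p\le p_j}\pi_j\le1+\Lambda.\tag{4.4}$$

If $p_j<q_j$, the *tail* of $j$ is the total mass of the kernels $i$ with $q_i=q_j$ and $p_i\le p_j$. If $p_j>q_j$, the tail is defined in the same way with $p_i\ge p_j$. Put $\eta_\ell=3^\ell\varepsilon^2$. The light job of $K_j$ is *suppressed at level* $\ell$ if $p_j\ne q_j$ and its tail is at most $\eta_\ell$.

Let $\mathcal D_q$ be the set of kernels whose light job lies in cell $q$ and is suppressed at level $\ell$. On each side of $q$, these kernels are all counted in the tail of one whose heavy cell is nearest to $q$. So $\mathcal D_q$ has mass at most $2\eta_\ell$. By the Cauchy–Schwarz inequality,
$$\sum_q\Big(\sum_{j\in\mathcal D_q}\sqrt{\theta_j}\,h_j\Big)^2\le2\eta_\ell\sum_jh_jA_{p_j}\le2\eta_\ell\|A\|^2.\tag{4.5}$$

*Step 3. Random counters.* Number the kernels in nondecreasing order of $p_j$, and decide them in that order. Each interval $I$ has a counter $y_I$, initially zero. Its values are the multiples of $g_I=A_I/\lceil\varepsilon^{-2}\rceil$ in $[0,A_I]$.

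After a job of size $m>0$ has been selected, it is *recorded* at every level where it is not suppressed. To record it, take the interval $I$ of that level containing its position. Round $m$ at random to one of the two neighbouring multiples of $g_I$, so that the mean is $m$. Add the result to $y_I$, and truncate at $A_I$.

A *policy* chooses a job from the next kernel as a function of the past. Its *payment* is
$$\Phi(y)+\sum_{a\in S}\big(\tfrac12w_{aa}+d_a\big),$$
where $y$ is the final vector of counters and $S$ is the final selection.

Fix any policy and any $I$. Each rounding takes place after the corresponding decision, so the rounding errors are martingale differences. Recording size $m$ has conditional variance at most $g_Im$, and the total recorded size $x'_I$ is at most $A_I$. The counter equals the minimum of $A_I$ and the untruncated sum, and truncation can only bring it closer to $x'_I$. Hence
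$$\mathbb E(y_I-x'_I)^2\le g_IA_I\le\varepsilon^2A_I^2.$$
The difference $x_I(S)-x'_I$ comes from suppressed jobs. Minkowski's inequality within each cell and (4.5) therefore give, for the vectors $x(S)$ and $y$,
$$\mathbb E\|e^\ell\|\le(\varepsilon+\sqrt{2\eta_\ell})\|A\|.$$
The series $\sum2^{-\ell}3^{\ell/2}$ converges. By (4.2) and (4.3), every policy satisfies
$$\mathbb E\,|\text{payment}-Z(S)|=O(\varepsilon M).\tag{4.6}$$
One policy simply selects a fixed optimal solution. Applying (4.6) twice, we see that a policy of least expected payment has $\mathbb EZ(S)\le Z^*+O(\varepsilon M)$.

*Step 4. Computing the best policy.* Charge the change of $\Phi$, and the term $\frac12w_{aa}+d_a$, at the step where they arise. A counter of level $\ell$ in cell $q$ is *live* after step $t$ if both of the following hold:

(a) some job of $K_1,\dots,K_t$ would be recorded in it if selected;

(b) some job of a later kernel would be recorded at level $\ell$ in a cell within distance $B$ of $q$.

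A counter that fails (a) is zero. A counter that fails (b) affects no later charge. So the live counters form a sufficient state, and backward induction over these states finds an optimal policy.

Let $p=p_t$, and consider a live counter of level $\ell$ in cell $q$.

- If $q>p$, the job in (a) is an unsuppressed light job. So the kernels with $q_j=q$ and $p_j\le p$ have mass greater than $\eta_\ell$. By (4.4), there are at most $(1+\Lambda)/\eta_\ell$ such cells $q$.
- If $q<p-B$, the job in (b) is an unsuppressed light job in a cell $q'<p$. So the kernels with $q_j=q'$ and $p_j\ge p$ have mass greater than $\eta_\ell$. There are at most $(1+\Lambda)/\eta_\ell$ such cells $q'$, and each accounts for at most $2B+1$ cells $q$.
- There are $B+1$ other cells.

The number of live counters is thus
$$O\Big(B\sum_{\ell=0}^J2^\ell\Big(1+\frac{1+\Lambda}{3^\ell\varepsilon^2}\Big)\Big)=O\big((1+\Lambda)\varepsilon^{-2}\ln(1/\varepsilon)\big).$$
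Each has $\lceil\varepsilon^{-2}\rceil+1$ possible values, and each decision has at most $2^{J+1}$ random outcomes. All computations are rational, with bit lengths polynomial in $N$ and $1/\varepsilon$. This gives the stated running time.

Finally we remove the randomness. Under the computed policy the states form a Markov chain, and $Z(S)$ is a polynomial of degree two in the decisions. Its conditional expectation, given any history, can therefore be computed from products of the transition matrices. This takes time polynomial in $N$, $1/\varepsilon$ and the number of states. At each step we choose a rounding outcome that does not increase this expectation. $\square$

The ratio $1+\varepsilon/(k-1)$ is weak when $k$ is close to $1$, a difficulty raised at the end of [8]. The next lemma removes it by discarding jobs that are too expensive.

**Lemma 4.1.** *Given a selection $S_0$ of cost $Z_0$ and a rational $\delta\in(0,1]$, one can in polynomial time replace some jobs outside $S_0$ by copies of their partners, so that the new instance has optimum at most $Z^*+3\delta Z_0$ and total $M'\le25\delta^{-4}Z_0$. The reach does not increase.*

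**Proof.** Write $K_j=\{a_j,b_j\}$ with $a_j\in S_0$. Let $s_j=v_{a_j}C_{a_j}+d_{a_j}$ in an optimal order of $S_0$. Then $\sum s_j=Z_0$, and any subset of $S_0$ costs at most the sum of its $s_j$.

Let $\lambda=9\delta^{-4}$ and start with $X=\emptyset$. For $j=1,\dots,n$, add $b_j$ to $X$ if
$$Z(X\cup\{b_j\})-Z(X)\le\lambda s_j.$$
Otherwise discard $b_j$ and replace it by a copy of $a_j$. That kernel now has $\Delta_j=0$, so the reach does not increase. At the end $Z(X)\le\lambda Z_0$. By (2.3),
$$M'\le(2+\sqrt\lambda)^2Z_0\le25\delta^{-4}Z_0.$$

Let $Y$ be the set of discarded jobs in an optimal selection of the old instance. For $b=b_j\in Y$ we have $\lambda s_j<w_{bb}+d_b+\langle\{b\},X\rangle$. Summing and using (2.3), we get
$$\lambda\sum_{b_j\in Y}s_j\le Z(Y)+\langle Y,X\rangle\le(1+2\sqrt\lambda)Z_0\le3\sqrt\lambda\,Z_0.$$
Hence the partners of $Y$ cost at most $\delta^2Z_0$. Exchanging $Y$ for its partners gives a selection of cost at most
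$$(\sqrt{Z^*}+\delta\sqrt{Z_0})^2\le Z^*+3\delta Z_0.\qquad\square$$

In particular, if $0<Z_0\le CZ^*$, the new instance has $k-1\ge\delta^4/(25C)$.

**Theorem 4.2.** *For $0<\varepsilon\le1/2$, ratio $1+\varepsilon$ can be attained for SKC deterministically in time*
$$2^{O((1+\Lambda)\varepsilon^{-10}\ln^2(1/\varepsilon))}N^{O(1)}.$$

**Proof.** We may take $\varepsilon$ rational. Let $\delta=\varepsilon/16$ and start from any selection. Apply Lemma 4.1, and then Theorem 4.1 with error constant $\delta^5/25$. This turns a selection of cost $Z_0$ into a selection of the original instance of cost at most
$$Z^*+4\delta Z_0=Z^*+\varepsilon Z_0/4.$$
After $i$ rounds the cost is at most $Z^*/(1-\varepsilon/4)+(\varepsilon/4)^iM$. After $O(N)$ rounds it is at most $(1+\varepsilon/2)Z^*+\varepsilon/2$. If $Z^*\ge1$, this is at most $(1+\varepsilon)Z^*$. If $Z^*=0$, the cost is an integer below $1$ and hence is zero. $\square$

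Combining Theorem 4.2 with (2.6) and Theorem 3.3 gives the following classification.

**Corollary 4.1.** *Assume Gap-ETH. Let $\varphi$ be a profile for which $F(x)/\ln x$ has a limit in $[0,\infty]$. Then $\mathrm{SKC}(\varphi)$ has a PTAS if and only if the limit is finite, and an EPTAS if and only if the limit is zero. The algorithms need no hypothesis.*

For example, take $\varphi(x)=(1+x)^{-a}$ with rational $a>0$. For $a>1$ there is an EPTAS. For $a=1$ there is a PTAS but, under Gap-ETH, no EPTAS. For $a<1$ there is no PTAS unless $\mathrm P=\mathrm{NP}$.

**Corollary 4.2.** *Fix a real $\alpha$, and consider the instances with positive processing times in which $v_jT_j^\alpha=v_{n+j}T_{n+j}^\alpha$ for all $j$. They admit an EPTAS if $\alpha\ne1$. If $\alpha=1$, ratio $1.003$ is NP-hard to attain.*

**Proof.** Put $x_j=|\ln(T_j/T_{n+j})|$. Then $\Delta_j=|1+\alpha|x_j$ and $\theta_j=e^{-|1-\alpha|x_j}$. For $\alpha\ne1$ this gives $\Lambda\le|1+\alpha|/|1-\alpha|$, and Theorem 4.2 applies. The case $\alpha=1$ is contained in Theorem 3.1. $\square$

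By (2.5), Theorem 4.2 also gives an EPTAS for equal weights, and a PTAS when the weights or the processing times are polynomially bounded. So the constant of [8] can be made arbitrarily small for controllable processing times. Unless $\mathrm P=\mathrm{NP}$, however, a polynomial-time method that does so must use a restriction on the kernels, and the MKVC argument uses none.

Two gaps remain. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time error constant for SKC lies between $0.005$ and $0.06$, and we have not determined it. Also, the power of $1/\varepsilon$ is sharp under Gap-ETH in Theorem 4.1, but we do not know whether the power $10$ in Theorem 4.2 can be lowered to $2$.

## References

[1] Vickson, R. G., Choosing the job sequence and processing times to minimize total processing plus flow cost on a single machine, *Oper. Res.*, **28**(1980), 1155–1167.

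[2] Hoogeveen, H. & Woeginger, G. J., Some comments on sequencing with controllable processing times, *Computing*, **68**(2002), 181–192.

[3] Skutella, M., Convex quadratic and semidefinite programming relaxations in scheduling, *J. ACM*, **48**(2001), 206–242.

[4] Zhang, F., Tang, G. C. & Chen, Z. L., A 3/2-approximation algorithm for parallel machine scheduling with controllable processing times, *Oper. Res. Lett.*, **29**(2001), 41–47.

[5] Xu, D. C., An approximation algorithm for single machine scheduling with controllable processing times (in Chinese), *Acta Math. Sinica*, **46**(2003), 1047–1054.

[6] Janiak, A., Kovalyov, M. Y., Kubiak, W. & Werner, F., Positive half-products and scheduling with controllable processing times, *European J. Oper. Res.*, **165**(2005), 416–422.

[7] Chen, B., van der Gaast, J. P. & Zhang, X., Scheduling jobs with multiple operational modes and tail times, arXiv:2609.16001, 2026.

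[8] Chen, F. & Zhang, L. S., Semi-definite relaxation algorithm for single machine scheduling with controllable processing times, *Chin. Ann. Math.*, **26B**:1(2005), 153–158.

[9] Lewin, M., Livnat, D. & Zwick, U., Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, in Proceedings of IPCO, 2002, 67–82.

[10] Brakensiek, J., Huang, N. & Zwick, U., Tight approximability of MAX 2-SAT and relatives, under UGC, in Proceedings of SODA, 2024.

[11] Hoogeveen, H., Schuurman, P. & Woeginger, G. J., Non-approximability results for scheduling problems with minsum criteria, *INFORMS J. Comput.*, **13**(2001), 157–168.

[12] Sahni, S., Algorithms for scheduling independent tasks, *J. ACM*, **23**(1976), 116–127.

[13] Morris, R., Counting large numbers of events in small registers, *Comm. ACM*, **21**(1978), 840–842.

[14] Kushner, H. J. & Dupuis, P., Numerical Methods for Stochastic Control Problems in Continuous Time, 2nd ed., Springer, New York, 2001.

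[15] Smith, W. E., Various optimizers for single-stage production, *Naval Res. Logist. Quart.*, **3**(1956), 59–66.

[16] Håstad, J., Some optimal inapproximability results, *J. ACM*, **48**(2001), 798–859.

[17] Håstad, J., Huang, S., Manokaran, R., O'Donnell, R. & Wright, J., Improved NP-inapproximability for 2-variable linear equations, *Theory of Computing*, **13**(2017).

[18] Khot, S., Kindler, G., Mossel, E. & O'Donnell, R., Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM J. Comput.*, **37**(2007), 319–357.

[19] Mossel, E., O'Donnell, R. & Oleszkiewicz, K., Noise stability of functions with low influences: invariance and optimality, *Ann. of Math.*, **171**(2010), 295–341.

[20] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[21] Dinur, I., Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

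[22] Manurangsi, P. & Raghavendra, P., A birthday repetition theorem and complexity of approximating dense CSPs, in Proceedings of ICALP, 2017.

[23] Papadimitriou, C. H. & Yannakakis, M., Optimization, approximation, and complexity classes, *J. Comput. System Sci.*, **43**(1991), 425–440.

[24] Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M., Proof verification and the hardness of approximation problems, *J. ACM*, **45**(1998), 501–555.
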